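# A short proof of the viscosity characterization in a population management model with random observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka, Yaegashi, and Tsujimura (2020) studied a population that can be observed and harvested only at the arrival times of a controlled Poisson process. The population lies in $[0,1]$ and follows a Lipschitz drift switched by a finite Markov chain. Their main theorem identifies the value function, paired with an auxiliary function, as the unique continuous viscosity solution of a coupled optimality equation. We give a short, self-contained proof for every positive discount rate and all continuous non-negative costs. One contraction yields continuity, the dynamic programming principle, and an optimal control. The comparison principle then reduces to a linear equation whose solution is an admissible test function wherever the drift does not vanish. No doubling of variables is needed.

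**Keywords:** Population dynamics; Regime switching; Random observations; Viscosity solution; Contraction mapping

## 1. Introduction

### 1.1 Problem background

A manager who wants to suppress algae below a dam usually learns the state of the river from occasional visits. Each visit has a cost, and algae can be removed only during a visit. The manager therefore has two decisions to make: how much to remove now, and how soon to return.

Yoshioka et al. (2020) modeled this situation with a Markov chain for the river flow, a differential equation for the population, and a Poisson process with adjustable intensity for the visits. Their optimality equation couples a nonlocal first-order system with a minimization over the intensity. Its unique solvability is the theoretical basis of their computations and is the subject of this paper. We treat their principal ("flexible") model, in which the harvest is chosen after the current observation.

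### 1.2 Mathematical background

Control at Poisson times was studied by Wang (2001). Viscosity characterizations for related financial problems were obtained by Pham and Tankov (2009) and, with regime switching, by Gassiat et al. (2014). Soner (1986) and Davis and Farid (1999) developed viscosity methods for piecewise deterministic processes. Yoshioka (2020) verified a smooth exact solution of a related sediment model.

The closest work is Yoshioka et al. (2020) itself, and we know of no other proof written for this model. That proof has four stages.

1. Continuity of the value function is obtained by estimating the cost observation by observation, with separate arguments for large and small discount rates (their Eqs. (12)–(36)).
2. The dynamic programming principle is derived from truncated control problems and $\varepsilon$-optimal controls (their Eqs. (74)–(92)).
3. The viscosity property is referred to the standard theory.
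4. Comparison is proved by doubling the variables in the full nonlinear system (their Eqs. (57)–(70)).

Our ingredients are classical. Constructing a value function by a monotone contraction goes back to Blackwell (1965) and Denardo (1967). Reducing a piecewise deterministic problem to discrete time and conditioning on the first jump are standard (Davis, 1993; Bäuerle and Rieder, 2010). Fixed-point formulations for discrete observations appear in Pham and Tankov (2008) and Yoshioka and Tsujimura (2020). Our operator is an analogue of the resolvent operator for Poisson stopping discussed by Lange and Ralph (2026), who trace its use as a contraction to Robin's 1978 thesis. Testing against a classical solution and quadratic penalization are basic devices of viscosity theory (Crandall et al., 1992).

### 1.3 Contributions of this paper

By the main theorem of Yoshioka et al. (2020) we mean the following assertions, contained in their Propositions 2.2, 2.3, 3.2, and 3.3. The notation is defined in Sections 2 and 3.

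***Main theorem***

*For the model of Sections 2.1 and 2.2, and for every discount rate $\delta>0$:*

*(a) the value function $\Phi$ is continuous;*

*(b) the dynamic programming principle $\Phi=\min_{r\in\Lambda}\Psi(\cdot,\cdot,r)$ holds;*

*(c) $(\Psi,\Phi)$ is a viscosity solution of the optimality equation;*

*(d) every continuous viscosity sub-solution lies below every continuous viscosity super-solution, so the solution is unique.*

Our contribution is a proof that consists of two short arguments. The first constructs a continuous fixed point and identifies it with $\Phi$ through one submartingale inequality. It replaces stages 1 and 2. The second differentiates a resolvent along deterministic trajectories. This gives both the viscosity property and the test function needed for comparison, and replaces stages 3 and 4. Neither the harvest nor the choice of intensity enters the test function argument.

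Besides elementary integration and ordinary differential equations, we use only Banach's fixed-point theorem and the strong Markov property of a finite chain. Our assumptions are weaker than the original ones, and the existence of an optimal control is proved instead of assumed.

Proposition 2.2 of Yoshioka et al. (2020) also says that $\Phi$ increases with the population. This clause is not needed for (a)–(d). We prove it for non-decreasing costs and show that it can fail under the assumptions as originally written.

### 1.4 Organization of this paper

Section 2 sets up the model and proves (a) and (b). Section 3 proves (c) and (d), and Section 4 concludes. **Appendix A**, which the main proof does not use, treats Hölder continuity and monotonicity.

## 2. Mathematical model

### 2.1 System dynamics and control

#### 2.1.1 Flow regimes and population

Let $\alpha=(\alpha_t)_{t\ge0}$ be a right-continuous Markov chain on a finite set $J$, with constant switching rates $w_{i,j}\ge0$ for $j\ne i$. Put $D=[0,1]$. For a function $F$ on $J\times D$ we write $F_i=F(i,\cdot)$. The space $C(J\times D)$ of continuous functions carries the maximum norm $\|\cdot\|$.

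We assume that the drift $f$ satisfies, for some $\omega>0$ and all $i\in J$ and $x,y\in D$,

$$|f_i(x)-f_i(y)|\le\omega|x-y|,\qquad f_i(0)\ge0\ge f_i(1). \tag{1}$$

The drift of Yoshioka et al. (2020) is $f_i(x)=(g(Q_i,x)-\eta Q_i)x$, with $g$ Lipschitz, $g(\cdot,1)\le0$, and $\eta Q_i>0$. It satisfies (1).

The unharvested population $\bar X=\bar X^x$ solves $\mathrm d\bar X_t=f(\alpha_t,\bar X_t)\,\mathrm dt$ with $\bar X_0=x$. Along each path of $\alpha$ this is an ordinary differential equation. By (1) its solution is unique and stays in $D$, and Gronwall's inequality gives

$$|\bar X^x_t-\bar X^y_t|\le e^{\omega t}|x-y|. \tag{2}$$

Expectation for the initial state $(i,x)$ is written $\mathbb E^{i,x}$.

#### 2.1.2 Observation and intervention

The available intensities form a finite non-empty set $\Lambda\subset(0,\infty)$ with largest element $\bar\lambda$. The available harvesting rates form a finite set $Z\subset[0,1)$ containing $0$. In the original model each set has two elements.

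Let $e_1,e_2,\dots$ be independent unit exponential variables, independent of $\alpha$. Start from $\tau_0=0$, $z_0=0$, and $(\alpha_0,X_0)=(i,x)$. For $k\ge0$, set

$$X_{\tau_k+}=(1-z_k)X_{\tau_k},\qquad \tau_{k+1}=\tau_k+\frac{e_{k+1}}{\lambda^{(k)}},\qquad \mathrm dX_t=f(\alpha_t,X_t)\,\mathrm dt\ \text{ on }(\tau_k,\tau_{k+1}]. \tag{3}$$

A control $u=(\lambda,z)$ is admissible, written $u\in\mathcal C$, if $\lambda^{(k)}\in\Lambda$ and $z_k\in Z$ are measurable with respect to the record of observations

$$\mathcal H_k=\sigma\{(\tau_j,\alpha_{\tau_j},X_{\tau_j}):0\le j\le k\}.$$

The post-harvest state $Y_k=(\alpha_{\tau_k},X_{\tau_k+})$ is $\mathcal H_k$-measurable, so $\mathcal H_k$ is also the information available just after $\tau_k$. Since $\tau_n\ge(e_1+\dots+e_n)/\bar\lambda$, we have $\tau_n\to\infty$ a.s.

For fixed $e_1,\dots,e_k$, induction in (3) shows that $\tau_k$ is a finite stopping time of $\alpha$ and that the record is determined by the path of $\alpha$ up to $\tau_k$. The strong Markov property of $\alpha$ and the independence of $e_{k+1}$ therefore give the following restart property.

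**(R)** Given $\mathcal H_k$, the process $(\alpha,X)$ evolves on $(\tau_k,\tau_{k+1}]$ as the unharvested process started from $Y_k$, run for an independent exponential time of rate $\lambda^{(k)}$.

### 2.2 Performance index

Fix a discount rate $\delta>0$ and an observation cost $d\ge0$. The disutility $h(x)$ and the harvesting cost $K(i,x,z)$ are assumed to be non-negative and continuous in $x$. This covers the Hölder continuous $h$ and the Lipschitz continuous $K$ of the original model. The performance index and the value function are

$$\phi(i,x;u)=\mathbb E^{i,x}\left[\int_0^\infty e^{-\delta s}h(X_s)\,\mathrm ds+\sum_{k=1}^\infty e^{-\delta\tau_k}\big(d+K(\alpha_{\tau_k},X_{\tau_k},z_k)\big)\right],\qquad \Phi(i,x)=\inf_{u\in\mathcal C}\phi(i,x;u). \tag{4}$$

### 2.3 Optimality equation

For $F,G\in C(J\times D)$ and $a>0$, define the intervention operator and the resolvent by

$$\mathcal MF(i,x)=\min_{z\in Z}\{F(i,(1-z)x)+d+K(i,x,z)\},\qquad \mathcal R_aG(i,x)=\mathbb E^{i,x}\int_0^\infty e^{-at}G(\alpha_t,\bar X_t)\,\mathrm dt. \tag{5}$$

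Both operators preserve order and map $C(J\times D)$ into itself. For $\mathcal R_a$, continuity follows from (2) and dominated convergence. Moreover,

$$\|\mathcal MF-\mathcal MG\|\le\|F-G\|,\qquad \|\mathcal R_aG\|\le\|G\|/a.$$

For $r\in\Lambda$, let $\sigma$ be an exponential time of rate $r$, independent of $\alpha$. The cost of one observation cycle with continuation cost $F$ is

$$T_rF(i,x)=\mathbb E^{i,x}\left[\int_0^\sigma e^{-\delta s}h(\bar X_s)\,\mathrm ds+e^{-\delta\sigma}\mathcal MF(\alpha_\sigma,\bar X_\sigma)\right]=\mathcal R_{\delta+r}(h+r\mathcal MF)(i,x). \tag{6}$$

The second equality follows by integrating out $\sigma$. Hence $TF=\min_{r\in\Lambda}T_rF$ defines an order-preserving map of $C(J\times D)$ into itself, with

$$\|TF-TG\|\le\frac{\bar\lambda}{\delta+\bar\lambda}\,\|F-G\|. \tag{7}$$

The next proposition contains parts (a) and (b) of the main theorem. By (6), the function $\Psi$ in it is the auxiliary function of Yoshioka et al. (2020, Eq. (38)).

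***Proposition 2.1***

*The value function $\Phi$ is continuous, and $T^nF\to\Phi$ uniformly for every $F\in C(J\times D)$. The functions $\Psi(\cdot,\cdot,r):=T_r\Phi$ are continuous, and*

$$\Phi(i,x)=\min_{r\in\Lambda}\Psi(i,x,r). \tag{8}$$

*An optimal control is obtained by taking the smallest minimizers*

$$z_k\in\operatorname*{arg\,min}_{z\in Z}\{\Phi(\alpha_{\tau_k},(1-z)X_{\tau_k})+K(\alpha_{\tau_k},X_{\tau_k},z)\}\ \ (k\ge1),\qquad \lambda^{(k)}\in\operatorname*{arg\,min}_{r\in\Lambda}T_r\Phi(Y_k)\ \ (k\ge0). \tag{9}$$

**(Proof of Proposition 2.1)**

By (7) and Banach's theorem, $T$ has a fixed point $\hat\Phi\in C(J\times D)$, and $T^nF\to\hat\Phi$ for every $F$. We show that $\hat\Phi=\Phi$.

Take $u\in\mathcal C$. Let $S_n$ be the cost inside the expectation in (4), with the integral stopped at $\tau_n$ and the sum stopped at $k=n$. Set

$$W_n=S_n+e^{-\delta\tau_n}\hat\Phi(Y_n).$$

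Each $W_n$ is bounded, and $W_0=\hat\Phi(i,x)$. The definition of $\mathcal M$ gives

$$W_{k+1}\ge S_k+\int_{\tau_k}^{\tau_{k+1}}e^{-\delta s}h(X_s)\,\mathrm ds+e^{-\delta\tau_{k+1}}\mathcal M\hat\Phi(\alpha_{\tau_{k+1}},X_{\tau_{k+1}}).$$

By (R), (6), and $T_r\hat\Phi\ge\hat\Phi$, it follows that

$$\mathbb E[W_{k+1}\mid\mathcal H_k]\ \ge\ S_k+e^{-\delta\tau_k}T_{\lambda^{(k)}}\hat\Phi(Y_k)\ \ge\ W_k. \tag{10}$$

Thus $\hat\Phi(i,x)\le\mathbb E[W_n]$. As $n\to\infty$, we have $\mathbb E[S_n]\to\phi(i,x;u)$ by monotone convergence and $\mathbb E[W_n-S_n]\to0$ by bounded convergence. Hence $\hat\Phi(i,x)\le\phi(i,x;u)$.

Now use the rule (9) with $\hat\Phi$ in place of $\Phi$. It is admissible, because the smallest minimizer among finitely many continuous functions is a Borel function of the state. For this control both inequalities in (10) are equalities, so its cost is $\hat\Phi(i,x)$. Therefore $\hat\Phi=\Phi$ and the control is optimal. Equation (8) is the identity $\Phi=T\Phi$. □

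The optimality equation is the system formed by (8) and

$$\delta\Psi_i-f_i\frac{\partial\Psi_i}{\partial x}+\sum_{j\ne i}w_{i,j}(\Psi_i-\Psi_j)-h+r\big(\Psi_i-(\mathcal M\Phi)_i\big)=0\quad\text{in }D, \tag{11}$$

for all $i\in J$ and $r\in\Lambda$, where $\Psi_i=\Psi(i,\cdot,r)$.

## 3. Mathematical analysis of the optimality equation

With $\Phi$ held fixed, (11) is linear in $\Psi$. We first analyze this linear equation and then return to the coupled system.

### 3.1 The linear equation

Fix $a>0$ and $G\in C(J\times D)$. For $U\in C(J\times D)$, consider

$$B_i[U]=f_iU_i'\quad(i\in J),\qquad\text{where}\quad B_i[U]=aU_i+\sum_{j\ne i}w_{i,j}(U_i-U_j)-G_i. \tag{12}$$

Each $B_i[U]$ is continuous on $D$. Local extrema and neighborhoods are taken relative to $D$, so the endpoints are included.

***Definition 3.1***

*A function $U\in C(J\times D)$ is a viscosity sub-solution of (12) if*

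$$B_i[U](x)\le f_i(x)\varphi'(x)$$

*whenever $i\in J$, $\varphi\in C^1(D)$, and $U_i-\varphi$ has a local maximum at $x\in D$. It is a viscosity super-solution if the reverse inequality holds at local minima, and a viscosity solution if it is both.*

***Proposition 3.1***

*The function $V=\mathcal R_aG$ is a viscosity solution of (12). Every viscosity sub-solution $U$ satisfies $U\le V$, and every viscosity super-solution $U$ satisfies $U\ge V$.*

**(Proof of Proposition 3.1)**

*Step 1: the viscosity property.* Fix $(i,x)$, and let $\xi$ solve $\xi'=f_i(\xi)$ with $\xi_0=x$. This trajectory stays in $D$. Set

$$w=\sum_{j\ne i}w_{i,j},\qquad H=G_i+\sum_{j\ne i}w_{i,j}V_j.$$

The chain remains at $i$ up to time $s$ with probability $e^{-ws}$. Its first jump occurs at time $s$ and leads to $j$ with density $w_{i,j}e^{-ws}$. Conditioning on this jump gives

$$V_i(x)=\int_0^\infty e^{-(a+w)s}H(\xi_s)\,\mathrm ds.$$

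The same formula at the initial point $\xi_t$ reads $V_i(\xi_t)=e^{(a+w)t}\int_t^\infty e^{-(a+w)s}H(\xi_s)\,\mathrm ds$. Since $H$ is continuous, this is continuously differentiable for $t\ge0$, with

$$\frac{\mathrm d}{\mathrm dt}V_i(\xi_t)=(a+w)V_i(\xi_t)-H(\xi_t)=B_i[V](\xi_t). \tag{13}$$

For $\varphi\in C^1(D)$, the right derivative of $(V_i-\varphi)(\xi_t)$ at $t=0$ is therefore $B_i[V](x)-f_i(x)\varphi'(x)$. It is non-positive if $V_i-\varphi$ has a local maximum at $x$, and non-negative at a local minimum. Thus $V$ is a viscosity solution.

*Step 2: comparison.* Let $U$ be a sub-solution, and let $U-V$ attain its maximum $m$ over $J\times D$ at $(i,x)$. We claim that

$$B_i[U](x)\le B_i[V](x). \tag{14}$$

***Case 1:*** $f_i(x)\ne0$.

Choose a closed interval $N\subset D$ that is a neighborhood of $x$ and contains no zero of $f_i$. A trajectory started at the appropriate end of $N$ crosses $N$ with speed bounded away from zero, so time is a $C^1$ coordinate on $N$. By (13), $V_i\in C^1(N)$ and $f_iV_i'=B_i[V]$ on $N$.

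Extend $V_i|_N$ by its tangent lines to $\varphi\in C^1(D)$. Then $U_i-\varphi$ has a local maximum at $x$, and the sub-solution inequality is exactly (14).

***Case 2:*** $f_i(x)=0$.

The trajectory from $x$ is constant, so (13) gives $B_i[V](x)=0$. Let $x_n$ maximize $U_i(y)-n(y-x)^2$ over $y\in D$. Then

$$n(x_n-x)^2\le U_i(x_n)-U_i(x).$$

The right-hand side is bounded, so $x_n\to x$. Continuity of $U_i$ then gives $n(x_n-x)^2\to0$. By the sub-solution inequality at $x_n$ and the bound $|f_i(x_n)|\le\omega|x_n-x|$,

$$B_i[U](x_n)\le2nf_i(x_n)(x_n-x)\le2\omega n(x_n-x)^2\to0.$$

Hence $B_i[U](x)\le0$, which is (14).

Since $U_j(x)-V_j(x)\le m$ for every $j$, (14) yields

$$0\ \ge\ B_i[U](x)-B_i[V](x)=am+\sum_{j\ne i}w_{i,j}\big(m-U_j(x)+V_j(x)\big)\ \ge\ am.$$

Thus $U\le V$. If $U$ is a super-solution, then $-U$ is a sub-solution for the source $-G$, so $-U\le-V$. □

### 3.2 Viscosity solutions of the coupled system

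Equation (11) is (12) with $a=\delta+r$ and $G=h+r\mathcal M\Phi$. Definition 3.1 of Yoshioka et al. (2020) can therefore be written as follows. As in their comparison proof, each inequality is imposed in the regime where the extremum occurs.

***Definition 3.2***

*A pair $(U,F)$ of continuous functions on $J\times D\times\Lambda$ and $J\times D$ is a viscosity sub-solution of the optimality equation if*

*(i) $F\le\min_{r\in\Lambda}U(\cdot,\cdot,r)$, and*

*(ii) for each $r\in\Lambda$, the function $U(\cdot,\cdot,r)$ is a viscosity sub-solution of (12) with $a=\delta+r$ and $G=h+r\mathcal MF$.*

*For a super-solution, the inequality in (i) is reversed and (ii) requires super-solutions. A viscosity solution is a pair with both properties.*

We can now prove parts (c) and (d) of the main theorem.

***Proposition 3.2***

*The pair $(\Psi,\Phi)$ is a viscosity solution of the optimality equation. Every viscosity sub-solution $(\underline\Psi,\underline\Phi)$ and every viscosity super-solution $(\overline\Psi,\overline\Phi)$ satisfy*

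$$\underline\Psi\le\Psi\le\overline\Psi,\qquad \underline\Phi\le\Phi\le\overline\Phi. \tag{15}$$

*In particular, there is no other viscosity solution.*

**(Proof of Proposition 3.2)**

By (6), $\Psi(\cdot,\cdot,r)=\mathcal R_{\delta+r}(h+r\mathcal M\Phi)$. **Proposition 3.1** and (8) show that $(\Psi,\Phi)$ is a viscosity solution.

For a sub-solution, **Proposition 3.1** gives $\underline\Psi(\cdot,\cdot,r)\le T_r\underline\Phi$ for each $r$. Minimizing over $r$ gives $\underline\Phi\le T\underline\Phi$. Since $T$ preserves order, **Proposition 2.1** yields

$$\underline\Phi\le T\underline\Phi\le T^2\underline\Phi\le\cdots\to\Phi.$$

Consequently $\underline\Psi(\cdot,\cdot,r)\le T_r\underline\Phi\le T_r\Phi=\Psi(\cdot,\cdot,r)$. For a super-solution, all these inequalities are reversed. □

This completes the proof of the main theorem.

***Remark 1***

The argument in Case 1 also shows that $\Psi(i,\cdot,r)$ is continuously differentiable, and solves (11) classically, on $\{x\in D:f_i(x)\ne0\}$. Case 2 places no restriction on the zeros of $f_i$, which may fill intervals.

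## 4. Conclusions

For the scalar regime-switching model of Yoshioka et al. (2020), the viscosity characterization follows from the contraction (7), the inequality (10), and the differentiation formula (13). The proof is the same for all positive discount rates and requires no regularity of the costs beyond continuity.

The comparison argument uses the fact that the population is one-dimensional and has no diffusion term, so that a single trajectory covers a neighborhood of any non-equilibrium point. We make no claim about the diffusive or multi-species extensions that Yoshioka et al. (2020) suggest.

## Appendix A: Hölder continuity and monotonicity

By **Proposition 2.1**, $\Phi$ belongs to every non-empty closed subset of $C(J\times D)$ that $T$ maps into itself. We apply this observation three times. For $0<\beta\le1$, write

$$[F]_\beta=\max_{i\in J}\sup_{x\ne y}\frac{|F_i(x)-F_i(y)|}{|x-y|^\beta}.$$

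***Proposition A.1***

*(a) Suppose that $\beta\omega<\delta$, $[h]_\beta\le h_0$, and $[K(\cdot,\cdot,z)]_\beta\le C_1$ for all $z\in Z$. Then*

$$[\Phi]_\beta\le A:=\frac{h_0+\bar\lambda C_1}{\delta-\beta\omega}. \tag{16}$$

*(b) If $h$ and every $K(i,\cdot,z)$ are non-decreasing, so is every $\Phi_i$. If in addition $h$ is strictly increasing, so is every $\Phi_i$.*

**(Proof of Proposition A.1)**

(a) A minimum of finitely many functions inherits any common Hölder bound. Hence $[\mathcal MF]_\beta\le[F]_\beta+C_1$. By (2), $[\mathcal R_aG]_\beta\le[G]_\beta/(a-\beta\omega)$ for $a>\beta\omega$. If $[F]_\beta\le A$, it follows that

$$[T_rF]_\beta\le\frac{h_0+rC_1+rA}{\delta-\beta\omega+r}\le A.$$

Thus $T$ preserves the closed set $\{F:[F]_\beta\le A\}$.

(b) Solutions of a scalar Lipschitz equation cannot meet, so $\bar X_t^x$ is strictly increasing in $x$. Hence $\mathcal M$, $\mathcal R_a$, and $T$ preserve the closed set of functions that are non-decreasing in $x$. If $h$ is strictly increasing, then so is each $T_r\Phi$ by (6), and so is their minimum $\Phi$. □

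Estimate (16) is the Hölder bound in Eq. (23) of Yoshioka et al. (2020). Under their assumptions it applies to every $\delta>0$ once $\beta$ is small enough.

In the low flow regimes of their model, a harvest at rate $\bar z$ costs $K_0+K_1\theta(x)\bar z$. The function $\theta$ is only required to be non-negative and Lipschitz with $\theta(1)>0$. Their computations use $\theta(x)=x$, which is covered by (b). For general $\theta$, monotonicity can fail.

***Proposition A.2***

*Take a single low flow regime with $g(Q_0,x)=x(1-x)/100$ and $\eta Q_0=1/100$. Let*

$$\delta=1,\quad d=0.01,\quad h(x)=x,\quad \Lambda=\{\tfrac12,1\},\quad Z=\{0,\tfrac12\}.$$

*Let $K_0=0$, $K_1=2$, and $\theta(x)=0.01+10(1-x)$, so that the harvesting cost is $\theta(x)$ for $z=\frac12$ and zero for $z=0$. Then $\Phi(1)<\Phi(0.9)$.*

**(Proof of Proposition A.2)**

Here $-x/100\le f(x)\le0$, so $xe^{-t/100}\le\bar X^x_t\le x$. Suppose that $F(x)\ge x/1.01$ on $[0,0.9]$. Since $\theta>1$ on this interval, $\mathcal MF(x)\ge x/1.01$ there as well. By (6),

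$$T_rF(x)\ge\frac{(1+r/1.01)\,x}{1.01+r}=\frac{x}{1.01}\qquad(0\le x\le0.9).$$

Thus $T$ preserves this lower bound, and $\Phi(0.9)\ge0.9/1.01>0.89$.

Starting from $x=1$, always use intensity $1$ and harvest only at $\tau_1$. The population is at most $1$ before $\tau_1$ and at most $1/2$ afterwards. The expected discounted disutility is therefore at most

$$\int_0^\infty e^{-t}\,\frac{1+e^{-t}}2\,\mathrm dt=0.75.$$

The observations cost $d\sum_{k\ge1}2^{-k}=0.01$. Since $1-X_{\tau_1}\le\tau_1/100$, the harvest costs at most $\mathbb E[e^{-\tau_1}(0.01+0.1\tau_1)]=0.03$. Hence $\Phi(1)\le0.79$. □

**References**

[1] Bäuerle, N., & Rieder, U. (2010). Optimal control of piecewise deterministic Markov processes with finite time horizon. In Modern Trends in Controlled Stochastic Processes: Theory and Applications. Luniver Press.

[2] Blackwell, D. (1965). Discounted dynamic programming. Annals of Mathematical Statistics, 36(1), 226–235.

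[3] Crandall, M. G., Ishii, H., & Lions, P. L. (1992). User's guide to viscosity solutions of second order partial differential equations. Bulletin of the American Mathematical Society, 27(1), 1–67.

[4] Davis, M. H. A. (1993). Markov Models and Optimization. Chapman & Hall, London.

[5] Davis, M. H. A., & Farid, M. (1999). Piecewise-deterministic processes and viscosity solutions. In Stochastic Analysis, Control, Optimization and Applications. Birkhäuser, Boston.

[6] Denardo, E. V. (1967). Contraction mappings in the theory underlying dynamic programming. SIAM Review, 9(2), 165–177.

[7] Gassiat, P., Gozzi, F., & Pham, H. (2014). Investment/consumption problem in illiquid markets with regime-switching. SIAM Journal on Control and Optimization, 52(3), 1761–1786.

[8] Lange, R.-J., & Ralph, D. (2026). Poisson optimal stopping and its high-intensity limit. arXiv:2612.14872.

[9] Pham, H., & Tankov, P. (2008). A model of optimal consumption under liquidity risk with random trading times. Mathematical Finance, 18(4), 613–627.

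[10] Pham, H., & Tankov, P. (2009). A coupled system of integrodifferential equations arising in liquidity risk model. Applied Mathematics and Optimization, 59(2), 147–173.

[11] Soner, H. M. (1986). Optimal control with state-space constraint II. SIAM Journal on Control and Optimization, 24(6), 1110–1122.

[12] Wang, H. (2001). Some control problems with random intervention times. Advances in Applied Probability, 33(2), 404–422.

[13] Yoshioka, H. (2020). River environmental restoration based on random observations of a non-smooth stochastic dynamical system. arXiv:2005.04817.

[14] Yoshioka, H., & Tsujimura, M. (2020). Analysis and computation of an optimality equation arising in an impulse control problem with discrete and costly observations. Journal of Computational and Applied Mathematics, 366, 112399.

[15] Yoshioka, H., Yaegashi, Y., & Tsujimura, M. (2020). A random observation-based management model of population dynamics and its ecological application. arXiv:2004.04844.
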